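# b-Bit Conditional Random Sampling: Estimating Resemblance from Unaligned Bits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Conditional Random Sampling* (CRS), or bottom-$k$ sampling, summarizes a set by its $k$ smallest hashed values under one permutation. Li and König showed that minwise hashing needs only the lowest $b$ bits of each hashed value, and left a $b$-bit version of CRS open. The obstacle is that truncation erases the alignment between two sketches.

We determine the accuracy of the truncated sketch in the limit of large sparse sets of known sizes. For two sets of equal size and resemblance $R$, the optimal local minimax mean square error is, up to absolute constants and for all $b$, $k$ and $R$,

$$\frac{R(1-R)}{k}+\frac1{k^2}+\frac{1-R}{2^b\sqrt k+4^bR^2k}.$$

Thus one bit per sample gives mean square error $O(1/k)$ at every fixed $R>0$. For near duplicates, one bit asymptotically matches the variance of untruncated minwise hashing, which is half that of 1-bit minwise hashing. For unequal sizes we prove a corresponding bound, tight when the containment is at most $1/2$. That upper bound extends to bounded statistics of real-valued data.

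## 1. INTRODUCTION

Similarity search over a large collection usually runs on short summaries, and their size decides how much of the collection fits in memory. In duplicate detection, documents are sets $S_1,S_2\subseteq\Omega=\{0,\dots,D-1\}$, compared through their *resemblance*

$$R=\frac{a}{f_1+f_2-a},\qquad f_1=|S_1|,\quad f_2=|S_2|,\quad a=|S_1\cap S_2|.$$

### 1.1 Minwise Hashing and CRS

Minwise hashing [4] stores the minimum of a set under each of $k$ random permutations. Its variance is $R(1-R)/k$. Li and König [14] showed that keeping only the lowest $b$ bits of each minimum gives, for sparse sets, the variance

$$\frac{1-R}{k}\Big(R+\frac1{2^b-1}\Big).\tag{1}$$

CRS [12, 13] uses one permutation and stores the $k$ smallest values. It is cheaper to compute, and it also handles real-valued data. Li and König [14, Section 1.3] identify a $b$-bit scheme for CRS as an unsolved task.

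The difficulty is alignment. In minwise hashing, sample $j$ of one sketch is compared with sample $j$ of the other. In CRS, a common element has different ranks in the two sketches, and the high bits are what locate it. Without them we have two random-looking strings that share a hidden subsequence.

### 1.2 b-Bit CRS

We show that the truncated strings can be used at every positive resemblance, and we find the cost of the lost alignment. Algorithm 1 gives the procedure.

> **Algorithm 1** $b$-bit CRS.
>
> **Pre-processing:** Draw one random permutation $\pi$ of $\Omega$. For each set $S$, list the $k$ smallest values of $\pi(S)$ in increasing order. Store the lowest $b$ bits of each, together with $|S|$.
>
> **Estimation:**
> 1. For near duplicates, compute an edit distance between the two strings (Section 5).
> 2. Otherwise, count agreements at those pairs of positions whose continuations are correlated at every scale (Section 4).
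> 3. Convert the result through a calibration curve that depends only on the known parameters.

Both statistics are computable in time polynomial in $k$.

### 1.3 Related Work

*Compact sketches.* Dickens, Bax and Saydakov [5] study lossless compression of the keys in a bottom-$k$ sketch. One permutation hashing [15] avoids the alignment problem by using fixed bins. Pagh, Stöckel and Woodruff [17] prove space lower bounds for arbitrary summaries. Odd sketches [16], tuned to a high similarity level, can be smaller than $b$-bit minwise hashing or the sketch studied here. Our optimality statements concern all estimators for the sketch of Algorithm 1. They are not statements about all sketches.

*Unaligned strings.* Our two strings follow a memoryless pair hidden Markov model. Arribas-Gil, Gassiat and Matias [2] obtain consistency in such models under additional assumptions. Jeong and Pernice [11] show that uniformly random codes have positive rate at every deletion probability below one. We know of no earlier matching bounds on the estimation error at arbitrary insertion and deletion rates.

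*Methods.* Block correlation tests are used to align strings by Holden, Pemantle and Peres [9]. Ganesh and Sy [7] compare optimal and planted alignments at low noise. Hwa and Lässig [10] relate alignment to directed polymers, and our expansion in Section 3 resembles the polymer expansion of Alberts, Khanin and Quastel [1].

## 2. THE FUNDAMENTAL RESULTS

Assume $f_1\ge f_2$, and put

$$q=2^b,\qquad \kappa=\frac{f_1}{f_2},\qquad t=\frac a{f_2},\qquad n=\frac k\kappa,\qquad Q=\frac q\kappa .$$

The unknown is the *containment* $t$. Since $R=t/(1+\kappa-t)$, errors in $R$ are of the order of errors in $t$ divided by $\kappa$. We assume $n\ge1$.

**The model.** All results concern the limit $f_1,f_2\to\infty$, $f_1/D\to0$, with $k,b,\kappa,t$ fixed. Read the union in hashed order. In the limit its elements have independent *types*, and their lowest $b$ bits are independent uniform *colors* from an alphabet of size $q$.

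Equivalently, take independent Poisson processes on $(0,\infty)$ of *common* points at rate $t$, points private to $S_1$ at rate $\kappa-t$, and points private to $S_2$ at rate $1-t$. Color the points independently. Let $X_1,X_2,\dots$ be the colors of the points of $S_1$ in order, and $Y_1,Y_2,\dots$ those of $S_2$. We observe $X_{1..k}$ and $Y_{1..k}$.

Throughout, $c,C$ are positive absolute constants, and $\asymp$ means equality up to such constants. A bound containing $C_p$ holds for every $p\ge1$. Define

$$V(t)=\min\Big\{1,\ \frac tn+\frac1{n^2}+\frac1{Q\sqrt n+Q^2t^2n}\Big\}.\tag{2}$$

**THEOREM 1.** *In the model above:*

*(a) There is an estimator with $\mathbf E(\hat t-t)^2\le CV(t)$ for all $t\in[0,1]$.*

*(b) For each $t\in[0,1/2]$ there is $t'\in[0,1/2]$, with $|t-t'|\le C\sqrt{V(t)}$ and $V(t')\asymp V(t)$, such that every estimator has mean square error at least $cV(t)$ at $t$ or at $t'$.*

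**THEOREM 2.** *For every $\varepsilon>0$ there are $\delta_0>0$ and $C_\varepsilon$ such that, in the same model and for all $b,k,\kappa$, an estimator based on edit distance satisfies*

$$\mathbf E(\hat R-R)^2\le(1+\varepsilon)\frac{1-R}k+\frac{C_\varepsilon}{k^2}\qquad\text{whenever }R\ge1-\delta_0 .$$

**COROLLARY 1.** *If $f_1=f_2$, then for every $R\in[0,1]$ the optimal mean square error, in the sense of Theorem 1, is of order*

$$\frac{R(1-R)}{k}+\frac1{k^2}+\frac{1-R}{2^b\sqrt k+4^bR^2k}.$$

### 2.1 The Variance-Space Trade-off

*High similarity.* At $b=1$, the variance (1) is about $2(1-R)/k$. Theorem 2 removes the factor 2. As $k\to\infty$ and then $R\to1$, the saving over 64-bit minwise hashing is 64-fold, compared with 32-fold for 1-bit minwise hashing.

*Fixed similarity.* For fixed $0<t\le1/2$ and large $k$, truncation multiplies the error $t/n$ of full CRS by a factor of order $1+1/(Q^2t^3)$. The loss is bounded exactly when

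$$b\ge\log_2\frac{f_1}{f_2}+\frac32\log_2\frac1t-O(1).$$

For equal sizes, the coefficient $3/2$ compares with the coefficient 1 implied by (1).

*Vanishing similarity.* For equal sizes, $b=1$ and $R\le k^{-1/4}$, the optimal error is of order $k^{-1/2}$. Here 1-bit minwise hashing is much better.

All of Theorem 1 is governed by the length needed to detect containment $r$:

$$\Lambda(r)=\frac1r+\frac1{Q^2r^4}.$$

Let $t_*$ solve $\Lambda(t_*)=n$, so that $t_*\asymp n^{-1}+Q^{-1/2}n^{-1/4}$. Checking $t\ge t_*$ and $t<t_*$ separately gives

$$V(t)\asymp\min\{1,\ \tau^2\Lambda(\tau)/n\},\qquad \tau=\max(t,t_*).\tag{3}$$

## 3. THE INFORMATION IN TWO STRINGS

Cut the half-line by an independent Poisson process of rate $1/\ell$. Each piece yields a pair of finite strings, called a *block*. The blocks are independent with a common law $P_t$. The bounds in this section are used in both parts of Theorem 1.

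### 3.1 One Block

**LEMMA 1.** *For every $r\in(0,1/2]$ there is $\ell\asymp\Lambda(r)$ such that each probability $P_z(x,y)$ extends analytically to $|z|<1$, and $\sum_{x,y}|P_z(x,y)|\le C$ for complex $|z|\le3r/2$.*

*Proof.* Measures on pairs of strings form an algebra under concatenation. Let $A$ append a uniform symbol to the first string, let $B$ append one to the second, and let $H$ append the same uniform symbol to both. Then $AB=BA$. The generator of the process is $(\kappa-t)(A-1)+(1-t)(B-1)+t(H-1)$. Integrating over the exponential length of a block gives

$$P_z=\ell^{-1}\big[\ell^{-1}+\kappa(1-A)+(1-B)-z(1-A-B+H)\big]^{-1}.\tag{4}$$

As a formal series graded by length, this has coefficients rational in $z$, whose only possible pole is $\ell^{-1}+\kappa+1$.

First take $\ell=1/(12r)$. At $z=0$ the inverse in (4) has total variation norm $\ell$, and $1-A-B+H$ has norm at most 4. The Neumann series gives $\|P_z\|_1\le2$.

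It remains to prove the bound for $1\le\ell\le c/(Q^2r^4)$, since one of the two choices then has $\ell\asymp\Lambda(r)$. Put

$$F(u,v)=\ell^{-1}+\kappa(1-u)+(1-v)-z(1-u)(1-v),\qquad \frac1F=\sum_{i,j\ge0}g_{ij}u^iv^j .$$

With $G=1/F(A,B)$ and $\Phi=H-AB$,

$$P_z=\ell^{-1}\sum_{m\ge0}z^m\,G(\Phi G)^m.\tag{5}$$

Consider a word $A^{i_0}B^{j_0}\Phi\cdots\Phi A^{i_m}B^{j_m}$ producing strings of lengths $(I,J)$. Its density relative to the uniform law is a product of factors $q1\{x_i=y_j\}-1$ over $m$ increasing pairs of positions. Different words with the same lengths use different sets of positions. Their densities are therefore orthogonal, with squared norms $(q-1)^m$.

For a small absolute $\eta>0$, set $\beta=\pm\eta/\sqrt\ell$ and $\alpha=(\eta/\ell-\beta)/\kappa$. We claim that

$$\Gamma:=\sum_{i,j}|g_{ij}|^2e^{2\alpha i+2\beta j}\le C\sqrt\ell/\kappa.\tag{6}$$

We have $2\,\mathrm{Re}(1-u)=|1-u|^2+1-|u|^2$ and $\kappa(e^{2\alpha}-1)+e^{2\beta}-1=O(\eta/\ell)$. As $|z|\le3/4$, it follows that on the polydisc $|u|\le e^\alpha$, $|v|\le e^\beta$,

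$$\mathrm{Re}\,F\ge\frac1{2\ell}+\frac{\kappa|1-u|^2+|1-v|^2}8 .$$

In particular, $1/F$ is analytic there. At $u=e^{\alpha+\mathrm i\theta}$ and $v=e^{\beta+\mathrm i\varphi}$, with $|\theta|,|\varphi|\le\pi$, Taylor expansion gives

$$F=-\mathrm i(\kappa\theta+\varphi)+O(\ell^{-1}+\kappa\theta^2+\varphi^2).$$

The error term is at most $C\,\mathrm{Re}\,F$. Hence $|F|\ge c(\ell^{-1}+\varphi^2+|\kappa\theta+\varphi|)$. Parseval's identity, integrated first over $\theta$, gives $\Gamma\le(C/\kappa)\int d\varphi/(\ell^{-1}+\varphi^2)$. This proves (6).

Let $a_{IJ}$ be the $L^2$ norm of the density of $P_z$ on strings of lengths $(I,J)$. By (5) and orthogonality,

$$\sum_{I,J}a_{IJ}^2e^{2\alpha I+2\beta J}=\frac{\Gamma}{\ell^2}\sum_{m\ge0}\big(|z|^2(q-1)e^{2\alpha+2\beta}\Gamma\big)^m\le\frac C{\kappa\ell^{3/2}},$$

because the ratio of the series is at most $Cr^2Q\sqrt\ell\le1/2$.

Now $\alpha I+\beta J=\eta I/(\kappa\ell)+\beta(J-I/\kappa)$. Using both signs of $\beta$, the same bound holds with the weight

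$$\exp\Big(\frac{2\eta I}{\kappa\ell}+\frac{2\eta|J-I/\kappa|}{\sqrt\ell}\Big).$$

The reciprocals of these weights sum to at most $C\kappa\ell^{3/2}$. By Cauchy–Schwarz, $\|P_z\|_1\le\sum a_{IJ}\le C$. □

**LEMMA 2.** *With this $\ell$, we have $\|P_t-P_{t'}\|_1\le C|t-t'|/r$ for $t,t'\in[0,r]$. The Fisher information of a block is at most $C/t^2$ for $0<t\le r$.*

*Proof.* Fix an outcome, with probability $p(t)$, and let $\bar p$ be the mean of $|p|$ on the circle $|z|=3r/2$. By Lemma 1, the numbers $\bar p$ sum to at most $C$. Cauchy's formula gives $|p^{(j)}|\le C\bar p/r^j$ on $[0,5r/4]$ for $j=0,1,2$. This proves the first claim.

For the second we use the argument behind Glaeser's inequality [8]. For $0<s\le t/4$ we have $p(t\pm s)\ge0$, so

$$|p'(t)|\le p(t)/s+C\bar ps/r^2 .$$

Choosing $s=ct\sqrt{p(t)/\bar p}$ gives $p'(t)^2/p(t)\le C\bar p/t^2$. Now sum over outcomes. □

### 3.2 Proof of Theorem 1(b)

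The expected number of blocks needed to cover $X_{1..k}$ is $1+n/\ell$. So $m=\lceil10(1+n/\ell)\rceil$ blocks suffice with probability at least $0.9$. In that case the remaining symbols of $Y_{1..k}$ are independent and uniform. The sketches can thus be simulated from $m$ blocks, within total variation distance $0.1$, without knowing $t$.

If $t\ge t_*$, take $r=t$ and $t'=t(1-\eta\sqrt{\Lambda(t)/n})$. By Lemma 2, the squared Hellinger distance per block is at most $C\eta^2\Lambda(t)/n$. Also $m\le Cn/\Lambda(t)$.

If $t<t_*$, take $r=\min(t_*,1/2)$ and $t'\in[0,r]$ with $|t-t'|=\eta r$. Now $m\le C$, and the total variation distance per block is at most $C\eta$.

In both cases, a small absolute $\eta$ puts the two laws of the sketches within distance $1/2$. Le Cam's two-point bound gives mean square error at least $(t-t')^2/16$ at $t$ or $t'$. By (3), this is of order $V(t)$, and $V(t')\asymp V(t)$. □

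## 4. THE SEEDED ESTIMATOR

It suffices to prove Theorem 1(a) for $t\le1/2$. To see this, delete each symbol of each string independently with probability $1/2$. The surviving strings follow the model with parameters $\kappa$ and $t/2$. Their first $\lfloor k/4\rfloor$ symbols are visible except with probability $Ce^{-ck}\le C/n^2$, and $V$ changes by a constant factor. When $n$ is bounded, the theorem is trivial.

Call a pair of positions $(i,j)$ a *cell*. A cell is *true* if $X_i$ and $Y_j$ come from the same point. Put $\xi(x,y)=1\{x=y\}-1/q$.

### 4.1 Two Tail Bounds

Let $U_j$ count the points of $S_1$ up to and including the $j$th point of $S_2$. True cells have the form $(U_j,j)$. The increments of $U$ are i.i.d., with mean $\kappa$ and $L^p$ norm at most $C_p\kappa$. The Marcinkiewicz–Zygmund and Doob inequalities give

$$\mathbf{Pr}\Big(\max_{v\le s}|U_{j+v}-U_j-\kappa v|\ge\kappa x\Big)\le C_p(\sqrt s/x)^p.\tag{7}$$

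The next lemma uses the moment method for monochromatic edges, as in [3].

**LEMMA 3.** *Color the vertices of a loopless multigraph independently and uniformly with $q$ colors. Suppose it has $s$ edges, with multiplicities at most 4. Then the sum $Z$ of $\xi$ over its edges satisfies $\mathbf EZ^{2p}\le C_p(1+s/q)^p$ for integers $p\ge1$.*

*Proof.* Expand $Z^{2p}$ into tuples of edges, and group the tuples by shape. A tuple with a vertex of degree one has mean zero.

In any other tuple, consider a component with $v$ vertices and $e$ edges, counted with repetition. Expanding the factors $\xi$ bounds its mean by $2^eq^{-(v-1)}$ in absolute value. A spanning tree shows that it has at most $C_ps^{v-1}$ copies.

A graph with a fractional edge cover of total weight $x$ has at most $(2s)^x$ embeddings in a graph with $s$ edges [6]. Weight $1/2$ on each edge is such a cover, so the component also has at most $C_ps^{e/2}$ copies. Its total contribution is at most $C_p(s/q)^{\min(v-1,e/2)}\le C_p(1+s/q)^{e/2}$. Multiply over components. □

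### 4.2 Seeds

Fix a guess $r\le1/2$, and put

$$L=\lceil\Lambda(r)\rceil,\qquad L_m=2^mL,\qquad W_m=2^{5m/8}\sqrt L .$$

Note that $rL\ge1$ and $Qr^2\sqrt L\ge1$. Let $M$ be the largest integer with $L_M\le n/8$. Call $r$ *admissible* if $M\ge m_0$, where $m_0$ is a large absolute constant fixed in Lemma 6. Until Section 4.4, assume that $r$ is admissible and $t\in[r/4,r]$.

For $m_0\le m\le M$, sum over a window ahead of the cell:

$$Z_m(i,j)=\sum_{L_m/2<v\le L_m}\ \sum_{u:\,|u-\kappa v|\le\kappa W_m}\xi(X_{i+u},Y_{j+v}).$$

Here $\kappa L_m/4\le u\le2\kappa L_m$. The cell *passes test $m$* if $Z_m(i,j)\ge rL_m/64$.

The *band* consists of the cells with $1\le j\le L_M$, $i\ge1$ and $|i-\kappa j|\le\kappa W_M$. A *seed* is a cell of the band that passes all the tests. Let $w_{ij}$ indicate a seed. Our statistic, which uses only observed symbols, is

$$T=\sum_{i,j}w_{ij}\,\xi(X_i,Y_j).$$

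Given the types, the cells of a window that are not true form a multigraph on the points. It has $s\le3\kappa L_mW_m$ edges, so $(1+s/q)/(rL_m)^2\le C2^{-3m/8}$. By Lemma 3,

$$\text{these cells contribute at most }rL_m/100\text{ in absolute value, except with probability }C_p2^{-pm}.\tag{8}$$

After a true cell, the strings restart with their original law. By (7) and the Chernoff bound, its $m$th window contains at least $rL_m/16$ true cells, except with probability $C_p2^{-pm}$. Each contributes at least $1/2$. Hence

$$\mathbf{Pr}(\text{a true cell fails test }m)\le C_p2^{-pm}.\tag{9}$$

The constants in (8) and (9) do not depend on $m_0$.

**LEMMA 4.** *Let $j\le L_M$, and let $i$ be any function of the types. Then*

$$\mathbf{Pr}\big(w_{ij}=1,\ |i-U_j|\ge\kappa d\big)\le C_p(1+d/\sqrt L)^{-p}.$$

*The same holds if two points, chosen from the types, are forced to have equal colors.*

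*Proof.* We may assume $d\ge3W_{m_0}$.

Suppose $3W_m\le d<3W_{m+1}$ with $m<M$. By (7), window $m$ contains a true cell with probability at most $C_p2^{-pm}$. If it contains none, (8) bounds the probability of passing. Forcing two colors to agree merges two vertices. This creates at most two loops and leaves multiplicities at most 4, so the argument still applies.

Suppose $d\ge3W_M$. Membership in the band forces $|U_j-\kappa j|\ge\kappa d/2$. Apply (7), noting that $\sqrt{L_M}/d\le(\sqrt L/d)^{1/5}$. □

### 4.3 Variance and Calibration

Write $T=(1-1/q)N+\Xi$, where $N$ counts the true seeds.

**LEMMA 5.** *$\mathbf E\,\Xi=0$ and $\mathrm{Var}(T)\le Cr^2nL$.*

*Proof.* **False seeds.** Split $\Xi=\Xi_1+\Xi_2$ according to whether the point of $Y_j$ or that of $X_i$ comes first. Given the types, the color of the earlier point does not affect $w_{ij}$. So every term has mean zero.

For the same reason, terms of $\Xi_1$ with different $j$ are orthogonal, as are terms of $\Xi_2$ with different $i$. Averaging over the earlier color gives

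$$q\,\mathbf E\,\Xi_1^2=\mathbf E\sum_{j,i,i'}w_{ij}w_{i'j}\,\xi(X_i,X_{i'}),\qquad q\,\mathbf E\,\Xi_2^2=\mathbf E\sum_{i,j,j'}w_{ij}w_{ij'}\,\xi(Y_j,Y_{j'}),$$

where each sum runs over cells of its own kind. By Lemma 4, the diagonal terms total at most $C\kappa\sqrt L$ for each $j$.

In the first sum, a term with $i<i'$ has conditional mean zero unless the point of $X_i$ occurs in a window as a symbol of $Y$. This requires $i>U_{j+L}$. In the second, a term with $j<j'$ has conditional mean zero unless $U_j\ge i+\kappa L$. Call these exceptional terms *remote*.

A remote term has $|i-U_j|\ge\kappa L/2$, unless $U_{j+L}-U_j<\kappa L/2$. Index the terms of the first sum by $i=U_j+x$ and $i'=U_j+x'$. Index those of the second by $i=U_j-x$ and $j'=j+x'$. By (7) and Lemma 4, the probability that a term is remote and both its cells are seeds is at most each of

$$C_pL^{-p},\qquad C_p\Big(1+\frac{x}{\kappa\sqrt L}\Big)^{-p},\qquad C_p\Big(1+\frac{x'}{\kappa\sqrt L}\Big)^{-p}.$$

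For the last bound in the second sum, use $U_{j'}-i\ge U_{j'}-U_j$, which is at least $\kappa x'/2$ except with probability $C_p(x')^{-p}$.

These bounds persist when the two colors inside $\xi$ are forced to agree, an event of probability $1/q$. Use $|\xi|\le1\{\text{equal}\}+1/q$ and take the geometric mean of the three bounds. The remote terms then total at most $CL^{-2}(\kappa\sqrt L)^2/q\le C\kappa$ for each $j$. Altogether,

$$\mathbf E\,\Xi^2\le Cn\sqrt L/Q\le Cr^2nL .$$

**True seeds.** Start with all true cells having $j\le L_M$. Their number is binomial, with variance at most $rn\le r^2nL$.

Next subtract those that fail a test. Assign such a cell the least $m\ge m_0$, possibly larger than $M$, for which the points up to $Y_{j+4L_m}$ contain the whole window of a failed test. For $m>m_0$, this requires either a failed test of index at least $m$, or $U_{j+4L_{m-1}}-U_j<2\kappa L_{m-1}$. By (7) and (9), a true cell is assigned $m$ with probability at most $C_p2^{-pm}$.

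Group the indices $j$ into runs of length $L_m$. The number $G$ of cells assigned $m$ in one run is dominated by a binomial variable of mean $rL_m\ge1$. Thus

$$\mathbf EG^2\le(\mathbf EG\cdot\mathbf EG^3)^{1/2}\le C_p(rL_m)^22^{-pm}.$$

Runs more than five apart are independent. The standard deviation of the total subtracted is therefore at most

$$\sum_mC_p\sqrt{1+n/L_m}\;rL_m2^{-pm}\le Cr\sqrt{nL}.$$

Finally subtract the remaining true cells outside the band. By (7), such cells exist with probability at most $C_p2^{-pM}$. By Cauchy–Schwarz, their number has second moment at most $C(rn)^22^{-M}\le Cr^2nL$. □

The tests miss a fraction of the true cells, and that fraction depends on $t$. Lemma 2 shows that it cannot change quickly.

**LEMMA 6.** *For a sufficiently large absolute $m_0$, the curve $\mu(t)=\mathbf E_tT$ satisfies $\mu(t)\ge crn$ and $\mu(t')-\mu(t)\ge cn(t'-t)$ for $r/4\le t\le t'\le r$.*

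*Proof.* Let $I_s,J_s$ count the points of $S_1,S_2$ up to time $s$. Let $h(t)$ be the probability that a true cell passes all the tests. The Mecke formula and the restart property give

$$\mu(t)=(1-1/q)\,t\,h(t)\,\big(L_M-e(t)\big),\qquad e(t)=\int_0^\infty p_s(t)\,ds,$$

where $p_s(t)$ is the probability that $J_s<L_M$ and $(I_s+1,J_s+1)$ lies outside the band.

**The term $e$.** Chebyshev's inequality gives $p_s\le Cs/W_M^2$. Also $p_s\le e^{-cs}$ for $s\ge2L_M$. Let $I',J'$ be the two private counts up to time $s$. For bounded $f$, differentiation of the Poisson probabilities gives

$$\frac d{dt}\mathbf Ef(I_s,J_s)=s\,\mathbf E\Big[f(I_s,J_s)\Big(\frac{I'}{\mathbf EI'}-1\Big)\Big(\frac{J'}{\mathbf EJ'}-1\Big)\Big].$$

Indeed, both sides equal $s$ times the mean mixed second difference of $f$. As $t\le1/2$, Cauchy–Schwarz gives $|p_s'|\le2\sqrt{p_s}$. Hence $e$ and its Lipschitz constant are both at most $C2^{-m_0/8}L_M$.

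**The term $h$.** Start at the origin, and let $E_m$ be the event that $m$ is the first failed test. Use the blocks of Lemma 1. The number $\nu$ of blocks needed to cover the windows up to index $m$ satisfies $\mathbf{Pr}(\nu\ge x)\le Ce^{-cx/2^m}$.

The event $E_m\cap\{\nu=x\}$ depends on $x$ blocks. By Lemma 2, Cauchy–Schwarz and (9),

$$\Big|\frac d{dt}\mathbf{Pr}(E_m,\nu=x)\Big|\le\frac Cr\sqrt{x\,\mathbf{Pr}(E_m,\nu=x)}\le\frac{C_p}r\,2^{-pm}\sqrt x\,e^{-cx/2^m}.$$

Summing over $x$ and $m$ shows that $h$ has Lipschitz constant at most $C2^{-m_0}/r$. Also $1-h\le C2^{-m_0}$ by (9).

None of these constants depends on $m_0$, and $L_M\asymp n$. Both claims follow once $m_0$ is large. □

Let $\hat t_r\in[r/4,r]$ minimize $|\mu(\hat t_r)-T|$. Lemmas 5 and 6 give

$$\mathbf E(\hat t_r-t)^2\le Cr^2\Lambda(r)/n\qquad\text{for }t\in[r/4,r].\tag{10}$$

### 4.4 Proof of Theorem 1(a)

It remains to choose $r$ from the data. For each admissible $r\in\{1/2,1/4,\dots\}$, compute the pilot estimate

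$$\tilde t_r=\frac{2Z_M(0,0)}{(1-1/q)L_M}.$$

By (7), (8) and the Chernoff bound, for every $t\le1/2$,

$$\mathbf{Pr}\big(|\tilde t_r-t|>\max(r,t)/8\big)\le C(\Lambda(r)/n)^3.\tag{11}$$

Choose the largest $r$ with $\tilde t_r\ge3r/8$ and output $\hat t_r$. Output 0 if there is no such $r$. Every admissible $r$ is at least $t_*$. With $\tau$ as in (3), there are three contributions to the mean square error.

1. *The choice lies in $[t,4t]$.* There are at most three such values. By (10), each contributes at most $C\tau^2\Lambda(\tau)/n$.
2. *The choice exceeds $4t$.* By (11), the value $r$ contributes at most $Cr^2(\Lambda(r)/n)^3$. Since $\Lambda(r)\le\Lambda(\tau)\tau/r$, these contributions sum to at most $C\tau^2\Lambda(\tau)/n$.
3. *The choice is below $t$, or there is none.* The error is at most $t$, so assume $t>0$. Let $r_0\in[t,2t)$ be dyadic. If $r_0$ is admissible, (11) bounds the probability of this case by $C\Lambda(\tau)/n$. Otherwise $\Lambda(r_0)\ge cn$, and then $t^2\le C\tau^2\Lambda(\tau)/n$.

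The error is also at most 1. By (3), the theorem follows. □

## 5. NEAR DUPLICATES

### 5.1 Proof of Theorem 2

Let $\delta=1-R\le\delta_0$ and $k'=\lfloor(1-4\delta_0)k\rfloor$. Small values of $k$ are absorbed by $C_\varepsilon$. Let $\mathrm{ed}$ denote edit distance with insertions and deletions only. We use

$$\Delta=\min_j\mathrm{ed}(X_{1..k'},Y_{1..j}).$$

Divide the points into i.i.d. *segments*. Segment $i$ consists of the point of $X_i$ and the private points of $S_2$ immediately before it. Its *cost* is its number of private points. The cost has mean $\zeta=(\kappa+1-2t)/\kappa=\delta(1+O(\delta))$ and variance at most $\zeta(1+\zeta)$.

Let $K$ be the total cost of the first $k'$ segments. A minimizing $j$ is at most $k'+K$. So restricting to $j\le k$ leaves $\Delta$ unchanged except with probability $e^{-c\delta_0k}$, which $C_\varepsilon/k^2$ absorbs.

Let $\Delta^\circ$ be the edit distance between the two strings produced by these segments, and put $\Theta=K-\Delta^\circ$. We show that $\Theta$ has negligible variance and slope.

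**Excursions.** View an alignment as a monotone grid path. Horizontal and vertical steps cost 1. Diagonal steps are free and require equal symbols. The types define a *true path*, of cost $K$.

An *excursion* is a stretch of a path from leaving the true path until rejoining it or ending. An excursion of an optimal path costs no more than the part of the true path it replaces. We claim that, for either $\Delta$ or $\Delta^\circ$,

$$\mathbf{Pr}(\text{some optimal path has an excursion from }X\text{-index }i\text{ to }i+g)\le Ce^{-cg}.\tag{12}$$

Except with probability $Ce^{-cg}$, segments $i+1,\dots,i+g+1$ cost at most $g/20$. There are then at most $C2^{g/2}$ candidate excursions, each with at least $0.95g$ diagonal steps.

These steps define an increasing partial injection on the points, with no fixed point. Such a map has no cycles. So all the required equalities hold with probability at most $2^{-0.95g}$, and (12) follows. It also holds when one segment is conditioned on a pattern of types of cost at most 1.

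Replacing a final excursion by the true path and applying (12) gives $\|\Delta^\circ-\Delta\|_2\le C$.

**Changing one segment.** Put $\ell=\lceil C\log(1/\delta)\rceil$. Consider two configurations that differ only in segment $i$. Suppose both satisfy the following conditions.

1. The segments within distance $10\ell$ of $i$ have total cost at most 1.
2. No optimal path for $\Delta^\circ$ has an excursion spanning at least $\ell$ segments that meets this range.

Among $i-3\ell$ and $i-7\ell$, choose an index with no private point within $\ell$ segments. Do the same on the right, using an endpoint of the strings when the index is out of range.

Every optimal path visits the true vertices at these two indices. Otherwise it would contain a short excursion of cost zero, and such a path coincides with the true path.

So $\Delta^\circ$ splits into three parts. The outer two are the same in both configurations. The middle one equals its true cost, because that cost is 0 or 1 and is the difference of the lengths. Hence $\Theta$ is the same in both configurations.

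**Variance.** Changing one segment always changes $\Theta$ by at most $C(1+c_1+c_2)$, where $c_1,c_2$ are the old and new costs. Under independent resampling, conditions 1 and 2 fail with probability $O(\delta^2\ell^2)$. Costs of 2 or more contribute $O(\delta^2)$ to the second moment. The Efron–Stein inequality gives

$$\mathrm{Var}(\Theta)\le Ck\delta^2\log^2(1/\delta).$$

**Slope.** Differentiate the product law with respect to $t$, one segment at a time. Compare each pattern of types with the pattern of cost zero.

The two patterns of cost 1 have probabilities with derivatives $O(1)$. Each changes $\Theta$ with probability $O(\delta\ell)$. For the other patterns, the absolute derivatives weighted by cost sum to $O(\delta)$. Therefore

$$\Big|\frac d{dt}\mathbf E\,\Theta\Big|\le Ck\delta\log(1/\delta).$$

**Calibration.** Let $\mu(R)=\mathbf E\Delta^\circ=k'\zeta-\mathbf E\Theta$. Since $d\zeta/dR=-1+O(\delta_0)$, the function $\mu$ decreases at rate at least $k'(1-O(\delta_0\log(1/\delta_0)))$. Moreover,

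$$\|\Delta-\mu(R)\|_2\le\sqrt{k'\delta}\,\Big(1+O\big(\sqrt\delta\log(1/\delta)\big)\Big)+C .$$

These bounds extend to $\delta=0$ by continuity. Choose the feasible $\hat R\ge1-\delta_0$ that minimizes $|\mu(\hat R)-\Delta|$. Taking $\delta_0$ small proves the theorem. □

### 5.2 Proof of Corollary 1

Fix $\delta_0$ from Theorem 2 with $\varepsilon=1$, and take a sufficiently small constant $\eta>0$. Use the estimator of Theorem 2 if the observed edit distance is at most $\eta k$. Otherwise use that of Theorem 1.

If $R\ge1-\eta/4$, the first estimator is chosen except with probability $Ce^{-ck}$. If $1-\delta_0\le R\le1-\eta/4$, both have error $O(1/k)$.

If $R<1-\delta_0$, then $X_{1..k'}$ contains at least $\delta_0k/4$ private symbols, except with probability $Ce^{-ck}$. Their colors are independent of $Y$. So a fixed path of cost at most $\eta k$ is valid with probability at most $2^{-(\delta_0/4-\eta)k}$. There are at most $C2^{C\eta\log(1/\eta)k}$ such paths. For small $\eta$, the second estimator is therefore chosen except with probability $Ce^{-ck}$.

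For $R\le1/3$, the lower bound is Theorem 1(b). For $R>1/3$, reveal the types of the first $2k$ points. The problem becomes the estimation of a Bernoulli mean $R$ from $2k$ trials. The two-point bound with $R'=R-c(\sqrt{(1-R)/k}+1/k)$ completes the proof. □

## 6. EXTENSION TO REAL-VALUED DATA

For sparse vectors $u,v$ with supports $S_1,S_2$, CRS stores each sampled value together with its hashed index. We keep the value and shorten the index to $b$ bits. In the limit model, the points carry values that are independent given the types and independent of the colors. A common point carries a pair drawn from the joint distribution on $S_1\cap S_2$.

**THEOREM 3.** *In this model, for any function $g$ with $|g|\le1$, which need not be known at sketching time, the quantity*

$$\frac1{f_2}\sum_{e\in S_1\cap S_2}g(u_e,v_e)$$

*can be estimated with mean square error at most $CV(t)$.*

*Proof.* The target is $t\bar g$, where $\bar g$ is the mean of $g$ on the intersection. Thinning preserves $\bar g$, so assume $t\le1/2$.

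For $t\in[r/4,r]$, form $T_g$ by multiplying each term of $T$ by $g$ of the two stored values. Then $\mathbf ET_g=\bar g\mu(t)$. The bound on $\Xi$ in Lemma 5 is unchanged, since we may condition on the values. The values at the true seeds add at most $rn$ to the variance. Thus $\mathrm{Var}(T_g)\le Cr^2nL$.

Estimate $\bar g$ by $T_g/\mu(\hat t_r)$, clipped to $[-1,1]$. By Lemma 6, its error is at most

$$\frac{C}{rn}\big(|T_g-\mathbf ET_g|+|T-\mathbf ET|\big).$$

Multiplying this estimate by $\hat t_r$ gives an estimator that satisfies (10) with target $t\bar g$ and has absolute value at most $r$. The argument of Section 4.4 now applies. □

Any sum $\sum_eg(u_e,v_e)$ with $g(0,0)=0$ equals two one-vector sums plus an intersection sum of $g(u,v)-g(u,0)-g(0,v)$. Theorem 3 therefore supplies the part that needs alignment in joint histograms, and in inner products and $l_p$ distances of bounded data.

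## 7. CONCLUSION

CRS admits a $b$-bit scheme that simply truncates the stored values. For large sparse sets of known sizes, one bit gives mean square error $O(1/k)$ at every fixed positive resemblance. For near duplicates, it asymptotically matches untruncated minwise hashing. At low similarity, the lost alignment has a cost that no estimator can avoid.

We have not determined the constants in Theorem 1, and those in our proof are large. The exact order for unequal sets with containment above $1/2$ also remains open.
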